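# No Dimension-Free Complexity Guarantee for Dual Dynamic Programming with Level 1 Cut Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros, Guigues, Liang and Monteiro studied dual dynamic programming (DDP) for convex $T$-stage problems whose costs are $\mu$-strongly convex in the current state and $M$-Lipschitz in the previous one. They bounded the number of iterations independently of the state dimension $n$, even when only two cuts per stage are kept. We show that this guarantee cannot be extended to the Level 1, limited memory Level 1, or Territory cut selection rules. There are three-stage problems, with $\mu$, $M$, the diameter bound and the accuracy $\bar\varepsilon$ all fixed, on which each of these rules needs at least $2^{n-20}$ iterations, while multi-cut and two-cut DDP need $O(1)$.

For the two Level 1 rules, applied at the end of each iteration, we also determine the complexity exponent up to an additive constant. For fixed $T\ge3$ and $n\ge22$, and state sets of diameter at most $M/\mu$, the worst-case number of iterations is $\kappa^{\alpha_Tn+O(1)}$ as $\kappa=M^2/(\mu\bar\varepsilon)\to\infty$, where $\alpha_T=1/(2+2^{3-T})$.

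## 1 Introduction

We study the multistage problem

$$
\min_{x\in X_1\times\cdots\times X_T}\ G(x):=\sum_{t=1}^T F_t(x_t,x_{t-1}). \tag{1}
$$

The initial state $x_0$ is given, and each $X_t$ is a compact convex set of dimension at most $n$. Each $F_t$ is convex, $\mu$-strongly convex in $x_t$, and $M$-Lipschitz in $x_{t-1}$. A feasible point is a $\bar\varepsilon$-solution if its cost exceeds the optimal value by at most $\bar\varepsilon$. Throughout,

$$
\kappa:=\frac{M^2}{\mu\bar\varepsilon},\qquad \alpha_T:=\frac1{2+2^{3-T}}.
$$

Thus $\alpha_3=1/3$, $\alpha_4=2/5$, $\alpha_5=4/9$, and $\alpha_T$ increases to $1/2$.

DDP is the deterministic form of the stochastic method SDDP of Pereira and Pinto [12]. It approximates each cost-to-go function from below by a maximum of affine cuts, and computes one new cut per stage in every iteration.

For convex problems and fixed $T$, Lan [9] proved an iteration bound of order $\bar\varepsilon^{-n}$. Without strong convexity, exponential dependence on $n$ cannot be avoided. This is shown by Nemirovski's example for Kelley's method [11, Section 3.3.2] and by the lower bound of order $\bar\varepsilon^{-(n/2-1)}$ of Zhang and Sun [14]. Leclère [10] recently obtained bounds for randomly sampled SDDP that are polynomial in $T$ and exponential in $n$, assuming that the approximations never decrease.

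Under strong convexity, Barros, Guigues, Liang and Monteiro [4] obtained a bound of order $(40T\kappa)^{2^{T-1}-1}$, up to a logarithm, which does not involve $n$. Their framework, FDDP, contains multi-cut DDP, which keeps every cut, and a variant that keeps only two. A stochastic relative is analyzed in [3].

A widely used way to keep the subproblems small is different: one selects the cuts that are highest at some past trial point. This gives the Level 1 rule [5], the Territory algorithm [13], and limited memory Level 1 [7]. Their convergence was proved in [7, 2], without a rate. It is noted in [4] that these schemes do not include the two-cut method. We ask whether they share its dimension-free complexity, and show that they do not.

The paper makes two contributions.

**An exponential lower bound.** For $T\ge3$, $n\ge22$, and $\kappa$ above an absolute constant, we construct an instance of (1) on which all three rules need at least

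$$
(c\,\kappa^{\alpha_T})^{n-20}
$$

iterations, where $c>0$ is absolute. The run does not depend on tie-breaking or on the choice of subgradients. With three stages and fixed $\kappa$, switching on cut selection therefore raises the iteration count from $O(1)$ to $2^{\Omega(n)}$.

**An upper bound with the same leading exponent.** Assume that the state sets have diameter at most $M/\mu$ and that cuts are selected at the end of each iteration. Then both Level 1 rules stop within

$$
C_{n,T}\,\kappa^{\alpha_T(n+13)}
$$

iterations. Hence the coefficient $\alpha_T$ of $n$ is exact for every $T\ge3$. To our knowledge, these are the first complexity bounds for these rules on strongly convex problems. The upper bound also holds for multi-cut DDP, and its exponent is smaller than the exponent $n$ of [9] when $n\ge13$.

Section 2 describes the method and states the results. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes. Two geometric lemmas are proved in Appendix A.

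### 1.1 Basic definitions and notation

The norm $\|\cdot\|$ is Euclidean, $B(x;r)$ is a closed ball, and $|K|$ is the volume of $K$. A *linearization* of a convex function $f$ at $x$ is a function $f(x)+\langle s,\cdot-x\rangle$ with $s\in\partial f(x)$. A member of a family of functions is *highest at $x$* if no other member has a larger value at $x$.

## 2 DDP with cut selection for strongly convex problems

Subsection 2.1 lists the assumptions, Subsection 2.2 describes the method, and Subsection 2.3 states its complexity.

### 2.1 Problem formulation

For $t=1,\dots,T$ we assume the following.

- **A0.** $X_0=\{x_0\}$, and $X_t\subset\mathbb R^{n_t}$ is a nonempty compact convex set.
- **A1.** $F_t$ is a finite convex function on $\mathbb R^{n_t}\times\mathbb R^{n_{t-1}}$.
- **A2.** $F_t(\cdot,x_{t-1})$ is $\mu$-strongly convex whenever $x_{t-1}\in X_{t-1}$.
- **A3.** $\partial_{x_{t-1}}F_t(x_t,x_{t-1})\subset B(0;M)$ on $X_t\times X_{t-1}$.
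- **A4.** $n_t\le n$, and $X_t$ has diameter at most $M/\mu$.

Conditions A0–A3 are those of [4], with common constants $\mu,M>0$. Condition A4 lets us express the complexity through $n$, $T$ and $\kappa$ alone.

For a finite convex function $\Gamma$, put

$$
\mathcal V_{t-1}(x;\Gamma):=\min_{u\in X_t}\ F_t(u,x)+\Gamma(u).
$$

By [4, Proposition 2.1], this function is finite and convex, and its subgradients at points of $X_{t-1}$ have norm at most $M$. The cost-to-go functions are $\mathcal Q_T=0$ and $\mathcal Q_{t-1}=\mathcal V_{t-1}(\cdot;\mathcal Q_t)$. The optimal value of (1) is $\mathcal Q_0(x_0)$.

### 2.2 The method and the selection rules

Steps 1–3 below are those of FDDP. We set $\Gamma_T^k=\ell_T^k=0$ and $x_0^k=x_0$ for all $k$.

---

**DDP with cut selection**

**Inputs:** $\bar\varepsilon>0$ and a feasible point $x^0=(x_1^0,\dots,x_T^0)$.

**Step 1 (initialization).** For $t=T-1,\dots,1$, let $\Gamma_t^1=\ell_t^1$ be a linearization of $\mathcal V_t(\cdot;\ell^1_{t+1})$ at $x_t^0$. Set $y^0=x^0$ and $k=1$.

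**Step 2 (forward pass).** For $t=1,\dots,T$, let $x_t^k$ be the minimizer and $m_{t-1}^k$ the minimum of $F_t(\cdot,x_{t-1}^k)+\Gamma_t^k$ over $X_t$. Let $y^k$ be the cheaper of $y^{k-1}$ and $x^k$.

**Step 3 (stopping test).** If $G(y^k)-m_0^k\le\bar\varepsilon$, return $y^k$.

**Step 4 (backward pass).** For $t=T-1,\dots,1$, let $\ell_t^{k+1}$ be a linearization at $x_t^k$ of $\mathcal V_t(\cdot;\max\{\Gamma_{t+1}^k,\ell_{t+1}^{k+1}\})$.

**Step 5 (selection).** For $t=1,\dots,T-1$, select some of the cuts $\ell_t^1,\dots,\ell_t^{k+1}$, and let $\Gamma_t^{k+1}$ be their maximum. Increase $k$ by one and go to Step 2.

---

Every cut at stage $t$ minorizes $\mathcal Q_t$. Hence $m_0^k\le\mathcal Q_0(x_0)$, and a returned point is a $\bar\varepsilon$-solution.

We call the set of all cuts computed so far at a stage its *pool*, and write $\widehat\Gamma_t^k:=\max_{j\le k}\ell_t^j$. Multi-cut DDP selects the whole pool. The three rules studied here are the following; see [7, Section 4.2].

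- **Level 1** selects each cut that is highest in the pool at one or more of $x_t^0,\dots,x_t^k$.
- **Limited memory Level 1** selects, at each of these points, only the oldest of the highest cuts.
- **Territory** is Level 1 with the pool replaced by the currently selected cuts and the new cut.

The first two rules and multi-cut DDP satisfy

$$
\Gamma_t^k(x_t^j)=\widehat\Gamma_t^k(x_t^j)\qquad\text{for all }t\text{ and }0\le j<k. \tag{2}
$$

One can also select at stage $t+1$ before computing the cut at stage $t$, so that Step 4 uses $\mathcal V_t(\cdot;\Gamma_{t+1}^{k+1})$, as in [2, 4]. We call this *immediate selection*.

At stage $T-1$, every cut is exact at its own trial point, so Level 1 discards nothing there. Consequently, Level 1 is multi-cut DDP when $T=2$, and its two timings coincide when $T=3$.

FDDP uses the immediate update $\Gamma_t^{k+1}=\max\{\ell_t^{k+1},\overline\Gamma_t^k\}$. Here $\overline\Gamma_t^k$ is a *shadow*: a convex minorant of $\mathcal Q_t$ that gives the same minimizer and minimum in Step 2 as $\Gamma_t^k$. By [4, Theorem 2.3], under A0–A3, FDDP stops within

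$$
\Big(1+\max\{2,40(T-1)\kappa\}^{2^{T-1}-1}\Big)\log\frac{2\bar r}{\bar\varepsilon}+1 \tag{3}
$$

iterations. In this formula, $\bar r=2\sum_{t=2}^TU_t-\sum_{t=1}^{T-1}L_t$, where $U_t\ge0$ bounds $F_t$ from above on $X_t\times X_{t-1}$ and $L_t<0$ bounds $\Gamma_t^1$ from below on $X_t$.

### 2.3 Complexity of DDP with cut selection

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge3$, $n\ge22$, and $\kappa\ge\kappa_0:=(2/c)^3$. Then there are an instance satisfying A0–A4 and a starting point such that $y^k$ is not a $\bar\varepsilon$-solution for any*

$$
k\le(c\,\kappa^{\alpha_T})^{n-20}.
$$

*This holds for Level 1, limited memory Level 1, and Territory, with selection either in Step 5 or immediate.*

**Corollary 2.2.** *Let $T=3$, $\mu=M=1$, and $\bar\varepsilon=1/\kappa_0$. For every $n\ge22$, there are an instance satisfying A0–A4 and a starting point for which the three rules need at least $2^{n-20}$ iterations. From the same point, multi-cut and two-cut DDP stop within an absolute constant number of iterations.*

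**Theorem 2.3.** *Assume A0–A4, $T\ge2$, and $\kappa\ge1$. If cuts are selected in Step 5 by a rule satisfying (2), then the method stops within $C_{n,T}\,\kappa^{\alpha_T(n+13)}$ iterations, where $C_{n,T}$ depends only on $n$ and $T$.*

Our proof gives $c\approx10^{-12}$, which we have not tried to optimize. The results concern worst-case growth and do not predict running times at moderate accuracy.

The slowdown in Theorem 2.1 comes from discarding cuts that are active at the current trial point. Indeed, suppose that Territory with immediate selection is modified to keep, in addition, the new cut and all cuts of $\Gamma_t^k$ active at $x_t^k$. The maximum of the retained old cuts then equals $\Gamma_t^k$ near $x_t^k$. It is therefore a shadow, and (3) applies.

## 3 Lower complexity analysis

This section proves Theorem 2.1 and Corollary 2.2. Measuring states in units of $M/\mu$ and costs in units of $M^2/\mu$, we assume from now on that

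$$
\mu=M=1,\qquad \bar\varepsilon=1/\kappa.
$$

The first stage will generate cuts of two kinds. A cut $d_i$, generated at a point $a_i$, steers the method to a new point. A cut $h_i$, generated later at a point $b_i$, is high at $a_i$ and $b_i$ and very low at all other trial points. It slightly exceeds $d_i$ at $a_i$, so $d_i$ is discarded while still active. The later stages magnify the first-stage state and charge a cost at every point visited.

### 3.1 The first-stage points and cuts

Let $q=2\cdot10^9$ and $c=1/(480q)$, and put

$$
\delta=(32\bar\varepsilon)^{2\alpha_T},\quad \tau=80\sqrt\delta,\quad \lambda=1-2\delta,\quad \gamma=2^{-T-2},\quad \delta_t=2^{t+1-T}\delta .
$$

Since $1/3\le\alpha_T<1/2$, we have $q\tau\le(c\kappa^{\alpha_T})^{-1}\le1/2$. In particular, $\delta<10^{-20}$. Lemma A.1 with $\nu=n-20$ provides unit vectors $p_0,\dots,p_N\in\mathbb R^{n-17}$ with

$$
N\ge(c\,\kappa^{\alpha_T})^{n-20}. \tag{4}
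$$

Set $e_i=(-1)^ip_i$ and $\Delta_{ij}=\frac12\|p_i-p_j\|^2=1-\langle p_i,p_j\rangle$, with the convention $\Delta_{-1,0}=0$. Lemma A.1 gives $800\delta\le\Delta_{ij}\le1/2$ for distinct $i,j\in\{0,\dots,N\}$. Hence

$$
s\langle e_i,e_j\rangle\le1-800\delta\qquad(i\ne j,\ 0\le s\le1). \tag{5}
$$

All congruences in this section are modulo 8. We also have

$$
\Delta_{ji'}-\Delta_{ii'}\ge\tfrac12\Delta_{ji}\qquad\text{if } |i'-i|=1\text{ and } j\equiv i. \tag{6}
$$

This is trivial for $j=i$. Otherwise $s:=\|p_j-p_i\|\ge4\tau$, and the left side equals $s^2/2+\langle p_j-p_i,p_i-p_{i'}\rangle\ge s^2/2-s\tau\ge s^2/4$.

Write $z\in\mathbb R^n$ as $(\pi z,\phi)$, with $\pi z\in\mathbb R^{n-17}$ and $\phi\in\mathbb R^{17}$. Label the coordinates of $\phi$ by $o$ and by $(a,s)$ and $(b,s)$ for $s\in\mathbb Z_8$. Let $\mathbf 1_\omega$ be the coordinate vector with label $\omega$. The *nodes* are

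$$
o=(0,\mathbf 1_o),\qquad a_i=(e_i,\mathbf 1_{a,i}),\qquad b_i=(\lambda e_i,\mathbf 1_{b,i}),\qquad 1\le i\le N.
$$

Let $Z$ be their convex hull. Two nodes are in the same *class* if they have the same $\phi$.

Define $\mathsf A,\mathsf B:\mathbb Z_8\to\mathbb R$ by the first two rows of the following table. The last two rows are used in Lemma 3.2.

| $s$ | $-1$ | $0$ | $1$ | $2$ | other |
|---|---|---|---|---|---|
| $\mathsf A(s)$ | $0$ | $4$ | $-16$ | $0$ | $0$ |
| $\mathsf B(s)$ | $-14$ | $-14$ | $0$ | $0$ | $0$ |
| $\frac14\mathsf A(s)+\frac34\mathsf A(s-1)$ | $0$ | $1$ | $-1$ | $-12$ | $0$ |
| $\frac14\mathsf B(s)+\frac34\mathsf B(s-1)$ | $-3.5$ | $-14$ | $-10.5$ | $0$ | $0$ |

For $0\le i\le N$, let

$$
\begin{aligned}
d_i(z)={}&\langle e_i,\pi z\rangle-\lambda\Delta_{i-1,i}\,\phi_{b,i-1}\\
&+\sum_{s\in\mathbb Z_8}\Big[\big(\mathsf A(s-i)-(-1)^{s-i}\big)\phi_{a,s}+\big(\mathsf B(s-i)-\lambda(-1)^{s-i}\big)\phi_{b,s}\Big].
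\end{aligned}
$$

Since $\langle e_i,e_j\rangle=(-1)^{j-i}(1-\Delta_{ij})$, we have $d_i(o)=0$ and

$$
\begin{aligned}
d_i(a_j)&=\mathsf A(j-i)-(-1)^{j-i}\Delta_{ij},\\
d_i(b_j)&=\mathsf B(j-i)-\lambda(-1)^{j-i}\Delta_{ij}-\lambda\Delta_{i-1,i}\,[\,j\equiv i-1\,],
\end{aligned} \tag{7}
$$

where the bracket is 1 if the condition holds and 0 otherwise. Each value in (7) is within $1/2$ of its table entry, because the two correction terms have opposite signs when both occur. Moreover,

$$
d_i(a_i)=4,\qquad d_i(a_{i+1})\ge-16,\qquad d_i(b_i)=d_{i+1}(b_i)=-14. \tag{8}
$$

Next, define

$$
h_0(z)=d_0(z)-30+40\phi_o,\qquad h_i(z)=4+\gamma\delta+\frac{\langle e_i,\pi z\rangle-1}{32\delta}\quad(1\le i\le N).
$$

By (5) and (7),

$$
\begin{gathered}
h_0(o)=10,\qquad h_i(a_i)=4+\gamma\delta,\qquad h_i(b_i)=4+\gamma\delta-\tfrac1{16},\\
\text{and every other value of }h_0,\dots,h_N\text{ at a node is at most }-20.
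\end{gathered} \tag{9}
$$

The first lemma determines which cuts will be selected.

**Lemma 3.1.** *Among $h_0,\dots,h_N,d_1,\dots,d_N$, the unique highest function is $h_0$ at $o$, and $h_i$ at both $a_i$ and $b_i$. If $h_i$ is omitted, the unique highest function at $a_i$ is $d_i$.*

*Proof.* By (7), every $d_j$ is at most $1/2$ at $o$ and at $b_i$. We have $d_j(a_i)=4-\Delta_{ij}$ if $j\equiv i$, and $d_j(a_i)\le1/2$ otherwise. Compare these values with (9). ∎

The second lemma determines the trial points.

**Lemma 3.2.** *Let $f(z)=\|z\|^2/16$ and $1\le i<N$. Over $Z$:*

- *a) $f+h_0$ is minimized at $a_1$;*
- *b) $f+\max\{h_0,\dots,h_{i-1},d_i\}$ is minimized at $a_{i+1}$;*
- *c) $f+\max\{h_0,\dots,h_{i-1},d_i,d_{i+1}\}$ is minimized at $b_i$.*

*Proof.* For an affine function $D$, a node $z$ minimizes $f+D$ over $Z$ if

$$
D(z')-D(z)\ge\tfrac18\langle z,z-z'\rangle\qquad\text{for every node }z'. \tag{10}
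$$

The right side is at most $3/8$, since $\|z\|^2\le2$ and $\langle z,z'\rangle\ge-1$.

First take $D=d_i$ and $z=a_{i+1}$, allowing $i=0$. If $z'$ is in another class, the table gives $D(z')-D(z)\ge-14.5+15.5=1$. If $z'=a_j$ with $j\equiv i+1$, then (6) and (7) give

$$
D(z')-D(z)=\Delta_{ji}-\Delta_{i+1,i}\ge\tfrac12\Delta_{j,i+1}=\tfrac12\langle z,z-z'\rangle\ge0.
$$

Thus (10) holds. Statement a) follows because $\phi_o\ge0$ on $Z$ and $\phi_o=0$ at $a_1$. The maximum in b) is at least $d_i$ everywhere and, by (8) and (9), equals $d_i$ at $a_{i+1}$. This proves b).

Now take $D=\frac14d_i+\frac34d_{i+1}$ and $z=b_i$, so that $D(z)=-14$. If $z'$ is in another class, the table gives $D(z')\ge-12.5$. If $z'=b_j$ with $j\equiv i$, then (6) and (7) give

$$
D(z')-D(z)=\lambda\Big[-\tfrac14\Delta_{ji}+\tfrac34(\Delta_{j,i+1}-\Delta_{i,i+1})\Big]\ge\tfrac\lambda8\Delta_{ji}\ge\tfrac{\lambda^2}8\Delta_{ji}=\tfrac18\langle z,z-z'\rangle .
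$$

Thus (10) holds again. The maximum in c) is at least $D$ everywhere and equals $D$ at $b_i$, by (8) and (9). This proves c). ∎

### 3.2 The instance

We now build stages $2,\dots,T$ so that the backward pass returns exactly the cuts above. Put $g_o=h_0$, $g_{a_i}=d_i$ and $g_{b_i}=h_i$. For $z\in\{a_i,b_i\}$, write $\pi z=\lambda_ze_i$, and define

$$
\psi_{z,t}(u)=\langle e_i,u\rangle-\lambda_z+\delta_t,\qquad u\in\mathbb R^{n-17},\quad 1\le t\le T-1 .
$$

With $z$ ranging over the nodes other than $o$, and $i$ over $1,\dots,N$, let

$$
U=\max\Big\{h_0,\ \max_z\,(g_z-\gamma\,\psi_{z,1}\circ\pi)\Big\},\qquad
W=\max\Big\{0,\ \max_i\psi_{a_i,T-1},\ \max_i\tfrac14\psi_{b_i,T-1}\Big\}.
$$

Both maxima have one piece for each node. The pieces $h_0$ and $0$ belong to $o$.

**Lemma 3.3.** *For every node $z$, the piece belonging to $z$ is the only active piece of $U$ at $z$, and of $W$ at $\pi z$. It exceeds the other pieces by at least $\gamma\delta$ in the case of $U$, and by at least $\delta/4$ in the case of $W$.*

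*Proof.* Since $\gamma\le1/32$, each correction $\gamma\psi_{z,1}\circ\pi$ has absolute value at most $1/16$ on $Z$. In view of the values in the proof of Lemma 3.1, only two comparisons remain for $U$, both at $a_i$. There, the piece of $a_i$ has value $4-\gamma\delta_1$. The piece of $b_i$ has value

$$
4+\gamma\delta-\gamma(2\delta+\delta_1)=4-\gamma\delta_1-\gamma\delta .
$$

For $j\equiv i$ with $j\ne i$, the piece of $a_j$ has value $4-\gamma\delta_1-(1-\gamma)\Delta_{ij}$.

For $W$, the pieces of $a_i$ and $b_i$ take the values $\delta$ and $3\delta/4$ at $e_i$, and $-\delta$ and $\delta/4$ at $\lambda e_i$. By (5), the pieces of $a_j$ and $b_j$ with $j\ne i$ are negative at both points. At $0$, all nonzero pieces are below $-1/5$. ∎

Set $r_1=\delta$ and $r_t=\frac12\sqrt{r_{t-1}}$. Then $r_t=\frac14(4\delta)^{2^{1-t}}$, which increases with $t$ and is at most $1/4$. The state sets are

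$$
X_1=\delta Z,\qquad X_t=B(0;r_t)\subset\mathbb R^{n-17}\quad(2\le t\le T-1),\qquad X_T=[0,1].
$$

The costs are

$$
\begin{aligned}
F_1&=\tfrac12\|x_1\|^2,\\
F_2&=\tfrac12\big\|x_2-\tfrac{r_2}{r_1}\pi x_1\big\|^2+8\delta^2\,U(x_1/\delta),\\
F_t&=\tfrac12\big\|x_t-\tfrac{r_t}{r_{t-1}}x_{t-1}\big\|^2\qquad(3\le t\le T-1),\\
F_T&=\tfrac12x_T^2+r_{T-1}W(x_{T-1}/r_{T-1}).
\end{aligned}
$$

The starting point is $x^0=(\delta o,0,\dots,0,1)$.

Conditions A0–A2 and A4 are immediate. For A3, the gradient in $x_{t-1}$ of each quadratic coupling has norm at most $2r_t^2/r_{t-1}=1/2$ on $X_t\times X_{t-1}$. The function $W$ is 1-Lipschitz. The pieces of $U$ belonging to the $b_i$ have slopes of norm $1/(32\delta)-\gamma$, and its other pieces have slopes of norm below 120. Hence $8\delta^2U(\cdot/\delta)$ is $\frac14$-Lipschitz, and A3 holds.

### 3.3 The iterations of the method

We disregard the stopping test for now, and show afterwards that it fails. The next lemma holds for each of the three rules and both timings.

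**Lemma 3.4.** *Step 1 gives $\ell_1^1=8\delta^2h_0(\cdot/\delta)$, and $\ell_t^1=0$ for $t\ge2$.*

*Suppose that $x_1^j=\delta z^j$ for $j=1,\dots,k$, where the $z^j$ are distinct nodes other than $o$, and each $b_i$ among them is preceded by $a_i$. Put $z=z^k$. Then $x_T^k=0$ and*

$$
\ell_1^{k+1}=8\delta^2g_z(\cdot/\delta).
$$

*For $2\le t\le T-1$, we have $x_t^k=r_t\pi z$ and*

$$
\ell_t^{k+1}=\beta_t\,\psi_{z,t}(\cdot/r_t)\quad\text{for some }\beta_t\ge r_t^2\delta_t. \tag{11}
$$

*Proof.* The function $W$ vanishes near $0$, as does the squared distance to each ball $X_t$. Together with Lemma 3.3 at $o$, this gives the initial cuts.

We argue by induction on $k$. Let $z\in\{a_i,b_i\}$ and $2\le t\le T-1$. By induction, each old nonzero cut at stage $t$ is a positive multiple of $\psi_{z',t}(\cdot/r_t)$ for an earlier node $z'$. All these cuts are negative on the segment

$$
I_t=\{r_tse_i:0\le s\le\lambda_z\}.
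$$

If $z'$ has an index other than $i$, this follows from (5). Otherwise $z'=a_i$ and $z=b_i$, and it follows from $\lambda-1+\delta_t<0$.

The zero cut is therefore the unique highest cut at $x_t^0=0$, so it is selected. Thus $\Gamma_t^k\ge0$, with equality on $I_t$. The forward pass makes every quadratic coupling vanish, which gives $x_t^k=r_t\pi z$ and $x_T^k=0$.

For the backward pass, Lemma 3.3 gives (11) at $t=T-1$, with $\beta_{T-1}\ge r_{T-1}/4\ge r_{T-1}^2\delta$. Assume (11) at some $t\ge2$. Write $\ell=\ell_t^{k+1}$, and let $\Gamma$ be the stage-$t$ model used to compute the cut at stage $t-1$.

This model contains the cuts $0$ and $\ell$. That is also true under immediate selection, because they are the unique highest cuts at $0$ and $x_t^k$, respectively. Hence $\Gamma\ge\omega\ell$, where $\omega=r_t^2\delta_t/\beta_t\in(0,1]$. The function $\frac12\|\cdot-x_t^k\|^2+\omega\ell$ is minimized at

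$$
\tilde u=r_t(\lambda_z-\delta_t)e_i\in I_t,
$$

and $\Gamma(\tilde u)=\omega\ell(\tilde u)=0$. So $\tilde u$ also minimizes $\frac12\|\cdot-x_t^k\|^2+\Gamma$ over $X_t$.

The Moreau envelope $w\mapsto\min_{u\in X_t}\{\frac12\|u-w\|^2+\Gamma(u)\}$ is differentiable. At $w=x_t^k$, its value is $r_t^2\delta_t^2/2$ and its gradient is $x_t^k-\tilde u=r_t\delta_te_i$. Since $\delta_{t-1}=\delta_t/2$, its linearization there is

$$
w\mapsto r_t^2\delta_t\,\psi_{z,t-1}(w/r_t). \tag{12}
$$

If $t\ge3$, substitute $w=(r_t/r_{t-1})x_{t-1}$. This gives (11) at stage $t-1$, with $\beta_{t-1}=r_t^2\delta_t\ge r_{t-1}^2\delta_{t-1}$.

If $t=2$, substitute $w=r_2\pi x_1/\delta$. Since $r_2^2\delta_2=8\delta^2\gamma$, the function (12) becomes $8\delta^2\gamma\,\psi_{z,1}(\pi x_1/\delta)$. By Lemma 3.3, adding the unique linearization of $8\delta^2U(\cdot/\delta)$ at $\delta z$ gives $8\delta^2g_z(\cdot/\delta)$. ∎

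**Proof of Theorem 2.1.** In the variable $z=x_1/\delta$ and in cost units of $8\delta^2$, the first-stage cost is the function $f$ of Lemma 3.2. We claim that the first $2N-1$ trial points are

$$
a_1,\ a_2,\ b_1,\ a_3,\ b_2,\ \dots,\ a_N,\ b_{N-1}. \tag{13}
$$

As long as this order is followed, Lemma 3.4 shows that visiting $z$ produces the cut $g_z$. By Lemma 3.1, the highest pool cut at each visited node is unique. It is either the new cut or the cut that was highest there before. So the three rules select the same cuts: $h_0$, every $h_i$ generated so far, and every generated $d_i$ for which $h_i$ has not yet been generated.

By Lemma 3.2(a), the first point is $a_1$, after which $\{h_0,d_1\}$ is selected. Suppose that $\{h_0,\dots,h_{i-1},d_i\}$ is selected, with $i<N$. By Lemma 3.2(b), the method visits $a_{i+1}$ and adds $d_{i+1}$. By Lemma 3.2(c), it then visits $b_i$, adds $h_i$, and discards $d_i$. The selected set is now $\{h_0,\dots,h_i,d_{i+1}\}$. This proves (13).

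At each node $z$ in (13), we have $U(z)>0$ and $W(\pi z)\ge\delta/4$. Hence, for $1\le k\le2N-1$,

$$
G(x^k)\ge\frac{r_{T-1}\delta}4\ge\frac{\delta^{1+2^{2-T}}}{16}=2\bar\varepsilon .
$$

Also $G(x^0)\ge1/2\ge2\bar\varepsilon$. On the other hand,

$$
\mathcal Q_0(x_0)\le G(\delta o,0,\dots,0)=80.5\,\delta^2<\frac{\delta^{3/2}}{32}\le\bar\varepsilon .
$$

So $y^k$ is not a $\bar\varepsilon$-solution for $k\le2N-1$, and the stopping test fails in all these iterations. The theorem follows from (4). ∎

**Proof of Corollary 2.2.** We have $c\kappa_0^{1/3}=2$, so Theorem 2.1 gives the lower bound. On our instance, $F_t\le1$ and $\Gamma_t^1\ge-1$ on the state sets. Thus (3) holds with $\bar r\le3T$, and it bounds the iterations of multi-cut and two-cut DDP independently of $n$. ∎

**Remark 3.5.** The separation in Corollary 2.2 persists if $F_2$ and $F_3$ must be jointly strongly convex in their two arguments. Let $\eta=\gamma\delta/4$. For each node $z$, add $\frac\eta2\|\cdot-z\|^2$ to its piece in $U$, and $\frac\eta2\|\cdot-\pi z\|^2$ to its piece in $W$.

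Squared distances between nodes are at most 6, so the margins in Lemma 3.3 stay positive. The values and gradients at the nodes, and hence the run, are unchanged. Condition A3 holds with $M=2$, and the joint strong convexity moduli depend only on the absolute constant $\delta$.

## 4 Upper complexity analysis

This section proves Theorem 2.3. We keep the normalization $\mu=M=1$, so all cuts are 1-Lipschitz and all diameters are at most 1. For an iteration $k$ at which the method does not stop, define the *violation*

$$
v_t^k:=\widehat\Gamma_t^{k+1}(x_t^k)-\Gamma_t^k(x_t^k)\ge0,\qquad 1\le t\le T-1 .
$$

It accounts for both the new cut and the discarded ones. We show that some violation is large in each such iteration, and that small violations confine the trial points to a few small balls. Lemma A.2 then counts the large violations inside each ball.

**Lemma 4.1.** *The following statements hold.*

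- *a) $\ell_t^1\le\widehat\Gamma_t^k\le\mathcal Q_t\le\ell_t^1+2T$ on $X_t$.*
- *b) If the method does not stop at iteration $k$, then $\sum_{t=1}^{T-1}v_t^k>\bar\varepsilon$.*

*Proof.* a) Only the last inequality needs proof. The functions $\mathcal V_t(\cdot;\ell_{t+1}^1)$ and $\ell_t^1$ are 1-Lipschitz on $X_t$ and agree at $x_t^0$, so they differ by at most 2 on $X_t$. Backward induction gives $\mathcal Q_t\le\ell_t^1+2(T-t)$ there.

b) Step 4 uses a model that is at least $\Gamma_{t+1}^k$, so $\ell_t^{k+1}(x_t^k)\ge m_t^k$. Summing the identities $m_{t-1}^k=F_t(x_t^k,x_{t-1}^k)+\Gamma_t^k(x_t^k)$, as in [10, Lemma 3.2], yields

$$
\bar\varepsilon<G(x^k)-m_0^k=\sum_{t=1}^{T-1}\big[m_t^k-\Gamma_t^k(x_t^k)\big]\le\sum_{t=1}^{T-1}v_t^k. \qquad ∎
$$

**Lemma 4.2.** *Let $1\le t\le T-1$, $\bar x\in X_{t-1}$, $r\ge0$, $v>0$, and $\beta=2r+v$. Consider the iterations with $\|x_{t-1}^k-\bar x\|\le r$ and $v_t^k\le v$. Their points $x_t^k$ are covered by at most $2T/\beta+2$ balls of radius $2\sqrt\beta$ with centers in $X_t$.*

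*Proof.* Let $H_k=F_t(\cdot,\bar x)+\widehat\Gamma_t^k$, with minimizer $u_k$ and minimum $H_k^*$ over $X_t$. The functions $H_k$ are nondecreasing in $k$. By Lemma 4.1(a), their minima lie in an interval of length $2T$. For the iterations considered, Lipschitz continuity gives

$$
H_k(x_t^k)\le m_{t-1}^k+r+v\le\mathcal V_{t-1}(x_{t-1}^k;\widehat\Gamma_t^k)+r+v\le H_k^*+\beta .
$$

Group these iterations by the value of $\lfloor H_k^*/\beta\rfloor$. There are at most $2T/\beta+2$ groups. If $j$ is the first member of the group of $k$, strong convexity gives

$$
H_j^*+\tfrac12\|x_t^k-u_j\|^2\le H_j(x_t^k)\le H_k(x_t^k)\le H_j^*+2\beta .
$$

Hence $x_t^k\in B(u_j;2\sqrt\beta)$. ∎

**Lemma 4.3.** *Let $\bar x\in X_t$ and $0<v\le r$. The number of iterations with $x_t^k\in B(\bar x;r)$ and $v_t^k\ge v$ is at most*

$$
C_n\,\frac{2T+r}{v}\Big(\frac rv\Big)^{n/2}\log\frac{2r}v .
$$

*Proof.* Associate with each such iteration $k$ the point $x_t^k$ and the pool $\{\ell_t^1,\dots,\ell_t^{k+1}\}$. Let $j<k$ be two such iterations. By (2), some cut $\ell$ selected in $\Gamma_t^k$ satisfies

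$$
\ell(x_t^j)=\widehat\Gamma_t^k(x_t^j)\ge\widehat\Gamma_t^{j+1}(x_t^j).
$$

Since $\ell$ is selected, we also have $\ell(x_t^k)\le\Gamma_t^k(x_t^k)\le\widehat\Gamma_t^{k+1}(x_t^k)-v$. By Lemma 4.1(a), Lemma A.2 applies with $R=2T$ to every finite set of these iterations. ∎

**Proof of Theorem 2.3.** Below, $C$ denotes constants depending only on $n$ and $T$. Put

$$
\rho=(\bar\varepsilon/T)^{2\alpha_T},\qquad \rho_t=\rho^{2^{1-t}},\qquad \theta_t=\rho\rho_t .
$$

For $1\le t\le T-1$, we have

$$
\rho_{t-1}=\rho_t^2,\qquad \rho^2\le\theta_t\le\rho_t^2,\qquad \theta_t\le\theta_{T-1}=\bar\varepsilon/T.
$$

By Lemma 4.1(b), every iteration that does not stop has a first stage $t$ with $v_t^k>\theta_t$. Fix $t$, and consider the iterations for which it is that first stage.

We claim that, for $0\le s<t$, their points $x_s^k$ are covered by $C\prod_{i=1}^s\rho_i^{-2}$ balls of radius $9\rho_s$ centered in $X_s$. This is clear for $s=0$. For the inductive step, apply Lemma 4.2 to each ball of stage $s-1$, with $r=9\rho_s^2$ and $v=\rho_s^2$. Then $\beta=19\rho_s^2$, so $2\sqrt\beta\le9\rho_s$. This proves the claim.

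By Lemma 4.3 with $r=v=1$, at most $C$ iterations have $v_t^k>1$. Each remaining iteration satisfies $v<v_t^k\le2v$ for some $v=2^i\theta_t\le1$ with integer $i\ge0$. Fix such a $v$. One more application of Lemma 4.2 covers the corresponding points $x_t^k$ by

$$
C\prod_{i=1}^t\rho_i^{-2}\le C\rho^{-4}
$$

balls of radius $r=2\sqrt{18\rho_t^2+2v}$. This radius satisfies $v\le r\le9\rho_t+3\sqrt v\le12$. Since $v\ge\rho\rho_t\ge\rho^2$, it also satisfies $r/v\le12/\rho$.

Lemma 4.3 therefore bounds the number of iterations in each ball by $Cv^{-1}\rho^{-n/2}\log(24/\rho)$. The sum of $v^{-1}$ over the dyadic values of $v$ is at most $2\rho^{-2}$. Summing over the balls, over $v$, and over $t$, we obtain at most

$$
C\rho^{-n/2-6}\log(24/\rho)\le C\rho^{-(n+13)/2}\le C\kappa^{\alpha_T(n+13)}
$$

iterations. ∎

## 5 Conclusion

The dimension-free guarantee of [4] depends on the shadow condition. Preserving the model values at all past trial points, as Level 1 does, cannot replace it once there are three stages. Under A0–A4, with selection at the end of each iteration, the two Level 1 rules have worst-case complexity $\kappa^{\alpha_Tn+O(1)}$ for fixed $T\ge3$ and $n\ge22$. Since deterministic problems are special stochastic ones, SDDP with these rules has no dimension-free bound under such assumptions either.

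Two questions remain. Our upper bound does not cover Territory, or immediate selection beyond Level 1 with $T\le3$, and the exponent could be larger there. Our lower bound does not cover the Level $H$ rule of [5] with $H\ge2$, which keeps the $H$ highest cuts at each trial point.

## Appendix A. Technical lemmas

The first lemma gives a long path on the sphere that takes short steps and does not return close to itself.

**Lemma A.1.** *Let $q=2\cdot10^9$, $\nu\ge2$, and $0<\tau\le1/(2q)$. There are unit vectors $p_0,\dots,p_N\in\mathbb R^{\nu+3}$, with $N\ge(q\tau)^{-\nu}$, such that:*

- *a) $\langle p_i,p_j\rangle\ge1/2$ and $\|p_{i+1}-p_i\|\le\tau$;*
- *b) $\|p_i-p_j\|\ge\tau/2$ if $i\ne j$;*
- *c) $\|p_i-p_j\|\ge4\tau$ if $i\ne j$ and $i\equiv j\pmod 8$.*

*Proof.* Put $\sigma=0.6\tau$ and $\theta=q\sigma/7$. Take a maximal subset of $B(0;1/4)\subset\mathbb R^\nu$ with pairwise distances at least $\theta$. The open balls of radius $\theta$ around its points cover $B(0;1/4)$. So it has at least $(4\theta)^{-\nu}\ge(q\tau)^{-\nu}$ points, and the graph joining points at distance below $2\theta$ is connected.

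By the theorem of Sekanina and Karaganis [8], the vertices of a finite connected graph can be ordered so that consecutive ones are at graph distance at most 3. We may thus list the points as $P_0,\dots,P_I$ with $\|P_{i+1}-P_i\|\le6\theta$. For vectors $\xi_i\in B(0;\theta)$ to be chosen, set

$$
u_{iq+j}=P_i+\frac jq(P_{i+1}-P_i)+\frac{\min\{j,q-j\}}q\,\xi_i,\qquad 0\le i<I,\quad 0\le j<q .
$$

Consecutive points are at most $7\theta/q=\sigma$ apart. We choose $\xi_0,\xi_1,\dots$ in turn so that

$$
\|u_{iq+j}-u_{i'q+j}\|\ge7\sigma\qquad\text{for all }i'<i\text{ and all }j. \tag{14}
$$

If $j\le q/28$, the two points are within $\theta/4$ of $P_i$ and $P_{i'}$, respectively. Then (14) holds because $\theta/2\ge7\sigma$. The case $q-j\le q/28$ is the same, with $P_{i+1}$ and $P_{i'+1}$.

For the remaining $j$, failure of (14) requires $\|P_i-P_{i'}\|\le15\theta$. By volume comparison, at most $31^\nu$ indices $i'$ qualify. Each pair $(i',j)$ forbids for $\xi_i$ a ball of radius at most $28\cdot7\sigma=1372\,\theta/q$. The forbidden fraction of $B(0;\theta)$ is thus at most

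$$
q\,(42532/q)^\nu\le42532^2/q<1,
$$

so a suitable $\xi_i$ exists.

Let $w_0,w_1,\dots$ run cyclically through the vertices of a regular $q$-gon with side $\sigma$, centered at $0\in\mathbb R^2$. If $i\not\equiv j\pmod q$, then $\|w_i-w_j\|\ge\sigma$. If moreover $8$ divides $i-j$, then, because $8$ divides $q$,

$$
\|w_i-w_j\|\ge\sigma\,\frac{\sin(8\pi/q)}{\sin(\pi/q)}\ge7\sigma.
$$

Put $N=Iq-1\ge I+1$, and define $y_i=(u_i,w_i)$ for $0\le i\le N$. Then $\|y_i\|\le1/4+\theta/2+q\sigma/4\le1/2$. Finally, let $p_i=(y_i,\sqrt{1-\|y_i\|^2})$.

This lifting does not decrease distances, which gives b) and c). It increases them by a factor of at most $2/\sqrt3$, so each step has length at most $(2/\sqrt3)\sqrt2\,\sigma\le\tau$. Also $\langle p_i,p_j\rangle\ge-1/4+3/4$, which completes a). ∎

The second lemma is the counting result behind Lemma 4.3. Its proof uses Macbeath regions [6] and pairs them with dual sets through a volume product, an idea from polytope approximation [1]. Those works concern one convex body. Here the function changes from one index to the next, and the cut that is highest at an old point can change too.

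**Lemma A.2.** *Let $0<v\le r$. Let $\mathcal L_1\subset\cdots\subset\mathcal L_J$ be finite nonempty sets of 1-Lipschitz affine functions on $\mathbb R^n$, and put $f_k=\max\mathcal L_k$. Let $x_1,\dots,x_J\in B(\bar x;r)$, and assume $f_J(\bar x)-f_1(\bar x)\le R$. Suppose that for all $j<k$, some $\ell\in\mathcal L_k$ satisfies*

$$
\ell(x_j)\ge f_j(x_j),\qquad \ell(x_k)\le f_k(x_k)-v. \tag{15}
$$

*Then, with $C_n$ depending only on $n$,*

$$
J\le C_n\,\frac{R+r}v\Big(\frac rv\Big)^{n/2}\log\frac{2r}v .
$$

*Proof.* Translating, and dividing arguments and values by $r$, we may assume $\bar x=0$, $r=1$, and $v\le1$. Define the slack $S_\ell(x,y)=y-\ell(x)$ and the points $z_k=(x_k,f_k(x_k)+v)$. Then $S_\ell(z_k)\ge v$ for $\ell\in\mathcal L_k$. Choose $\ell_k\in\mathcal L_k$ attaining equality, and let $s_k=\nabla\ell_k$. Put

$$
K_k=\big\{(\xi,\eta)\in\mathbb R^n\times\mathbb R:\ \|\xi\|_\infty\le1,\ \ |\eta-\langle\nabla\ell,\xi\rangle|\le S_\ell(z_k)\ \text{ for all }\ell\in\mathcal L_k\big\}.
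$$

This is a symmetric convex body. For $\zeta>0$,

$$
|S_\ell(z)-S_\ell(z_k)|\le\zeta S_\ell(z_k)\qquad(z\in z_k+\zeta K_k,\ \ell\in\mathcal L_k). \tag{16}
$$

The body $K_k$ contains $B(0;v/2)$, and $|\eta|\le1+\sqrt n$ on it. So the indices split into at most $C_n\log(2/v)$ classes, within each of which the volumes $|K_k|$ differ by a factor of at most 2. It suffices to bound the size of one class by $C_n(R+1)v^{-n/2-1}$. Set

$$
\Lambda=1+2^{2n+3},\qquad \zeta=1/(3\Lambda).
$$

*Step 1: within a class, the sets $z_k+\zeta K_k$ are disjoint.* Suppose that those of $j<k$ meet. By (16), every $\ell\in\mathcal L_j$ satisfies $(1-\zeta)S_\ell(z_k)\le(1+\zeta)S_\ell(z_j)$. Hence $S_\ell(z_k)\le2S_\ell(z_j)$, and so $K_k\subset2K_j$.

We claim that $2K_j\subset\Lambda K_k$. Let $0\ne b\in2K_j$, and let $t>0$ be minimal with $b\in tK_k$. The sets $\frac12K_k+ib/t$, for integers $|i|\le t/2$, lie in $2K_j$ and have disjoint interiors. There are at least $t-1$ of them. Therefore

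$$
(t-1)2^{-n-1}|K_k|\le|2K_j|\le2^{n+2}|K_k|,
$$

which gives $t\le\Lambda$, as claimed.

It follows that $z_j-z_k\in\zeta(K_j+K_k)\subset\frac13K_k$. By (16), $S_\ell(z_j)\ge\frac23S_\ell(z_k)$ for every $\ell\in\mathcal L_k$. But the function in (15) has $S_\ell(z_j)\le v$ and $S_\ell(z_k)\ge2v$, a contradiction.

*Step 2: a dual set of slopes.* Let $\mathcal U_k$ consist of the vectors $v(\nabla\ell-s_k)/S_\ell(z_k)$ for $\ell\in\mathcal L_k$, together with the $n$ coordinate vectors multiplied by $v$. It contains $0$. Put $D_k=s_k+\operatorname{conv}\mathcal U_k$.

Choose $u_1,\dots,u_n\in\mathcal U_k$ whose determinant has the largest absolute value, say $\Theta>0$. Then $|D_k|\ge\Theta/n!$. By Cramer's rule, each member of $\mathcal U_k$ is a combination of the $u_i$ with coefficients in $[-1,1]$. Hence $K_k$ contains

$$
\big\{(\xi,\eta):\ |\langle u_i,\xi\rangle|\le v/(2n)\text{ for all }i,\ \ |\eta-\langle s_k,\xi\rangle|\le v/2\big\},
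$$

whose volume is $v^{n+1}/(n^n\Theta)$. Thus the sets $\Omega_k=(z_k+\zeta K_k)\times D_k\subset\mathbb R^{2n+1}$ satisfy

$$
|\Omega_k|\ge\frac{\zeta^{n+1}}{n^n\,n!}\,v^{n+1}. \tag{17}
$$

By Step 1, they are disjoint within a class.

*Step 3: the union of the $\Omega_k$ is small.* Let $(x,y,s)\in\Omega_k$. Then $\|x\|\le2$, $\|s\|\le2$, and $f_k(x)\le y$ by (16). Moreover,

$$
f_k(u)\ge y+\langle s,u-x\rangle-4v-v\|u-x\|\qquad\text{for all }u\in\mathbb R^n. \tag{18}
$$

Since (18) is affine in $s$, it is enough to check it on $s_k+\mathcal U_k$. Suppose first that $s=(1-\beta)s_k+\beta\nabla\ell$ with $\beta=v/S_\ell(z_k)\le1$. Then $(1-\beta)\ell_k+\beta\ell$ is a minorant of $f_k$ with slope $s$, and its slack at $(x,y)$ is at most $4v$ by (16). In the remaining case, $\|s-s_k\|=v$, and we use $f_k\ge\ell_k$ and $S_{\ell_k}(x,y)\le2v$.

Make the volume-preserving change of variables $(x,y,s)\mapsto(x,y,w)$ with $w=x+s$. Fix $w\in B(0;4)$, and let

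$$
\Phi_k(u)=f_k(u)+\tfrac12\|u-w\|^2,\qquad E_k=\min\Phi_k,\qquad Y=y+\tfrac12\|x-w\|^2 .
$$

By (18), $\Phi_k(u)\ge Y+\frac12\|u-x\|^2-v\|u-x\|-4v\ge Y-5v$ for all $u$. Therefore

$$
\Phi_k(x)\le Y\le E_k+5v. \tag{19}
$$

The numbers $E_k$ are nondecreasing in $k$. Since $f_k(w)-\frac12\le E_k\le f_k(w)$, they lie in an interval of length $R+9$. Group the indices by $\lfloor E_k/v\rfloor$, which gives at most $(R+9)/v+2$ groups. Let $j$ be the first index in the group of $k$, and let $\bar u_j$ minimize $\Phi_j$. By (19),

$$
E_j+\tfrac12\|x-\bar u_j\|^2\le\Phi_j(x)\le\Phi_k(x)\le Y\le E_j+6v .
$$

Thus $x\in B(\bar u_j;\sqrt{12v})$, and for each such $x$, the coordinate $y$ lies in an interval of length $6v$. Summing over the groups and integrating over $w$ gives

$$
\Big|\bigcup_k\Omega_k\Big|\le C_n(R+1)\,v^{n/2}.
$$

Comparison with (17) bounds the size of each class by $C_n(R+1)v^{-n/2-1}$. ∎
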